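\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\nf}{\mathit{not}\;}
\newcommand{\rif}{\leftarrow}
\newcommand{\atoms}{\mathit{atoms}}
\newcommand{\Cn}{\mathit{Cn}}
\newcommand{\WF}{\mathit{WF}}
\newcommand{\mon}{\mathit{mon}}
\newcommand{\inp}{\mathit{in}}
\newcommand{\fails}{\mathit{fails}}
\newcommand{\sg}[1]{\langle #1\rangle}
\newcommand{\AS}{\mathcal{A}}

\title{Order-Consistent Simulations of Cumulative Programs\\
Can Require Exponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turner proved that adding a consequence to an order-consistent logic
program leaves its answer sets unchanged. We measure how much of
cumulative reasoning this theorem, or any improvement of it, can cover.
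Finite programs are compared by simulations, which may use new atoms and
need preserve only consequences, but must encode each atom by the same
set of atoms whether it is a premise or a conclusion. Every program that
stays consistent and cumulative under added facts has an order-consistent
simulation. We prove two unconditional lower bounds of
$2^{N^{1/6-o(1)}}$ on the cost of simulating such a program of size~$N$.
The first holds against all programs that satisfy Turner's conclusion
under added facts, whatever their syntax. The second holds against
order-consistent programs, even when the simulated program is tight and
has exactly one answer set for each set of added facts. Both follow by
reduction from monotone circuit lower bounds.
\end{abstract}

\section{Introduction}

Under the answer set semantics (Gelfond and Lifschitz 1988), it can be
unsafe to store a consequence of a program as a fact, since other
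consequences may then be lost (Dix 1991). Turner (2001) showed that this
never happens to an order-consistent program, and that even the answer
sets stay the same. For finite programs, the only ones considered here,
order-consistency means that no atom depends on itself through an odd
number of negations.

The hypothesis is not necessary. Each atom of the program
\begin{equation}\label{eq:three}
 b \rif a, \nf c \qquad\quad c \rif b, \nf a \qquad\quad a \rif c, \nf b
\end{equation}
depends on itself through three negations. Yet whatever facts we add,
there is exactly one answer set, and storing its members does no harm.
Do such programs offer anything that an order-consistent program,
perhaps with more atoms, could not? And could a better theorem cover
all cumulative programs, up to rewriting?

To make these questions precise, identify a set of atoms with the
corresponding set of facts, and write $\Cn(P)$ for the set of atoms common
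to all answer sets for~$P$. Call $P$
\begin{itemize}
\item \emph{uniformly cumulative} if, for all $F\subseteq\atoms(P)$,
 program $P\cup F$ has an answer set, and
 $\Cn(P\cup F\cup\{a\})=\Cn(P\cup F)$ whenever $a\in\Cn(P\cup F)$;
\item \emph{lemma-safe} if, for all $F\subseteq\atoms(P)$ and
 $a\in\Cn(P\cup F)$, programs $P\cup F$ and $P\cup F\cup\{a\}$ have the
 same answer sets;
\item \emph{uniformly categorical} if, for all $F\subseteq\atoms(P)$,
 program $P\cup F$ has exactly one answer set.
\end{itemize}
Adding facts preserves order-consistency, so Turner's theorem is the first
of the implications
\[
 \text{order-consistent}\ \Longrightarrow\ \text{lemma-safe}
 \ \Longrightarrow\ \text{uniformly cumulative}.
\]
Uniformly categorical programs, such as~(\ref{eq:three}), are also
lemma-safe.

A \emph{simulation} of $P$ consists of a program $Q$ and a set
$\tau(a)\subseteq\atoms(Q)$ for each $a\in\atoms(P)$, such that, for all
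$A\subseteq\atoms(P)$ and $a\in\atoms(P)$,
\[
 a\in\Cn(P\cup A)\quad\text{if and only if}\quad
 \tau(a)\subseteq\Cn(Q\cup\tau(A)).
\]
Here $\tau(A)=\bigcup_{a\in A}\tau(a)$. No correspondence between answer
sets is required. The \emph{size} of a program is the number of atom
occurrences in it. The size of a simulation is the size of $Q$ plus
$\sum_a|\tau(a)|$.

If size is ignored, both implications can be reversed up to simulation: a
uniformly cumulative program with $k$ atoms has an order-consistent
simulation of size $O(k^22^k)$ (Section~\ref{sec:upper}). Our main results
say that reversing either one has exponential cost.

\begin{theorem}[Barrier Theorem]
There are uniformly cumulative programs of arbitrarily large size $N$ for
which every simulation by a lemma-safe program has size at least
$2^{N^{1/6-o(1)}}$.
\end{theorem}

Suppose that order-consistency is replaced in Turner's theorem by any
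weaker condition that is preserved by adding facts. The programs meeting
the new condition are lemma-safe, so they still cannot simulate all
uniformly cumulative programs in polynomial size. Below this barrier,
however, there is much room for improvement.

\begin{theorem}[Gap Theorem]
There are tight, uniformly categorical programs of arbitrarily large size
$N$ for which every simulation by an order-consistent program has size at
least $2^{N^{1/6-o(1)}}$.
\end{theorem}

Turner's method is to split a program into layers in which the consequences
are exactly the well-founded atoms. We prove the Gap Theorem for all
simulating programs that can be split in this way
(Section~\ref{sec:layered}), so it limits the method as well as the
hypothesis. The obstacle is not the cost of evaluation: for the programs of
the Gap Theorem, the answer set can be found from the added facts in linear
time.

Lower bounds for translations between logic programs and propositional
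formulas were given by Lifschitz and Razborov (2006), under a complexity
assumption, and by Shen and Zhao (2014). Both forbid new atoms. Translating
facts separately from the rest of a theory is a form of modularity, as
studied by Gottlob (1995) and Janhunen (2000). Closest in method are the
uses of monotone circuits by Afrati, Cosmadakis and Yannakakis (1995) and
by Kikot et al.\ (2012) to bound the power of Datalog. There the target
programs cannot negate derived atoms. Ours can, and they can evaluate
arbitrary Boolean circuits, so the monotone circuit has to be extracted
from cumulativity itself.

Here is the idea of the proofs. Given a monotone Boolean function $f$, we
build programs in which the inputs of $f$ can be both assumed and derived.
For the Barrier Theorem, we fix one answer set for the simulating program
and ask which premises suffice to produce it. The reduct answers this
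question by a monotone computation, and lemma-safety forces the answer to
be~$f$. For the Gap Theorem, we arrange the sets of premises in a cycle
modeled on~(\ref{eq:three}). This forces a single layer of the simulating
program to distinguish every true input of $f$ from every false one, and
the well-founded computation in that layer yields a monotone circuit
for~$f$. In both cases we finish by taking $f$ to be perfect matching.

\section{Programs and Simulations}

A \emph{program} is a finite set of rules
$a\rif b_1,\dots,b_j,\nf c_1,\dots,\nf c_k$. The \emph{reduct} $P^M$
results from deleting the rules that negate a member of $M$, and then all
remaining negated subgoals. Let $\Gamma_P(M)$ be the least set closed
under~$P^M$. The \emph{answer sets} for $P$ are the fixpoints of
$\Gamma_P$, and $P$ is \emph{consistent} if it has one. The operator
$\Gamma_P$ reverses inclusion. The least fixpoint of $\Gamma_P^2$ is
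written $\WF(P)$. It consists of the atoms true under the well-founded
semantics.

A program is \emph{tight} if its atoms can be ordered so that each head
lies strictly above the positive subgoals of its rule. Let $T_P(M)$ be the
set of heads of the rules of $P$ whose bodies are true in~$M$. If $P$ is
tight, the answer sets for $P\cup F$ are exactly the solutions of
$M=F\cup T_P(M)$ (Fages 1994).

Two claims made in the introduction are easily checked. First, an answer set
remains one when some of its members are added as facts. Hence uniformly
categorical programs are lemma-safe. Second, let $P$ be lemma-safe. If
$P\cup F$ were inconsistent, we could add all atoms of $P$, one at a time,
and keep it inconsistent. But $P\cup\atoms(P)$ is consistent. Hence
lemma-safe programs are uniformly cumulative.

It matters that a simulation encodes premises and conclusions alike. This
is what allows a conclusion to be reused as a premise, which is the
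operation that cumulativity concerns. Without this requirement, every
program $P$ has an order-consistent translation of linear size. Replace
each rule $a\rif b_1,\dots,\nf c_1,\dots$ by
$\hat a\rif\hat b_1,\dots,\nf c'_1,\dots$, and add, for each atom~$a$,
\[
\begin{array}{llll}
 a'\rif\nf a'' & a''\rif\nf a' & \hat a\rif a_{\rm in} & \\
 d\rif a',\nf\hat a\quad & d\rif\hat a,\nf a'\quad &
 a_{\rm out}\rif a'\quad & a_{\rm out}\rif d.
\end{array}
\]
Given the facts $a_{\rm in}$ for $a\in A$, this program guesses a set and
derives $d$ unless the guess is an answer set for $P\cup A$. So
$a_{\rm out}$ is a consequence just when $a\in\Cn(P\cup A)$. Since this
works whether or not $P$ is cumulative, it tells us nothing about the
safety of lemmas.

\section{Signed Programs Simulate All Uniformly Cumulative Programs}
\label{sec:upper}

A program is \emph{signed} if its atoms can be given two colors so that, in
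each rule, the positive subgoals have the color of the head and the negated
subgoals have the other color. Signed programs are order-consistent, and
they remain signed when facts are added. We need the two results that
underlie Turner's Signing Lemma, together with consistency.

\begin{proposition}[Dung 1992; Fages 1994]\label{prop:dung}
Every signed program $P$ is consistent and satisfies $\Cn(P)=\WF(P)$.
\end{proposition}

\begin{proposition}[Schlipf; see Turner 2001, Proposition 2]\label{prop:schlipf}
Adding a member of $\WF(P)$ to a program $P$ as a fact does not change its
answer sets.
\end{proposition}

We also use the doubled program of Kemp, Srivastava and Stuckey (1995).
Give each atom $a$ a copy~$a'$. Let $P^d$ contain two versions of each rule
of $P$: one with the negated subgoals primed, and one with the head and
positive subgoals primed. Then $P^d$ is signed, and
$\Gamma_{P^d}(M\cup M')=\Gamma_P(M)\cup\Gamma_P(M)'$. By
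Proposition~\ref{prop:dung},
\begin{equation}\label{eq:double}
 \Cn(P^d\cup A\cup A')=\WF(P\cup A)\cup\WF(P\cup A)'.
\end{equation}

The following elementary bound shows that our theorems concern size, and
not the existence of simulations.

\begin{proposition}\label{prop:upper}
A uniformly cumulative program $P$ with $k$ atoms has a signed simulation
of size $O(k^22^k)$.
\end{proposition}

\begin{proof}
Write $C(A)=\Cn(P\cup A)$. Adding atoms one at a time shows that
$A\subseteq B\subseteq C(A)$ implies $C(B)=C(A)$. For each
$B\subseteq\atoms(P)$ and $a\in C(B)$, let $H$ contain the rule with head
$a$, positive subgoals $B$, and negated subgoals $\atoms(P)\setminus C(B)$.

Suppose $A\subseteq M\subseteq C(A)$. The rules for $B=A$ give
$\Gamma_{H\cup A}(M)\supseteq C(A)$. If a rule for some $B\subseteq C(A)$
survives in $H^M$, then $A\subseteq C(B)$, so $C(B)=C(A\cup B)=C(A)$. Thus
$C(A)$ is closed under the reduct, and $\Gamma_{H\cup A}(M)=C(A)$.

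In particular, $C(A)$ is a fixpoint of $\Gamma_{H\cup A}$, so
$A\subseteq\WF(H\cup A)\subseteq C(A)$. Applying $\Gamma_{H\cup A}$ twice
now gives $\WF(H\cup A)=C(A)$. By~(\ref{eq:double}), we may take $Q=H^d$
and $\tau(a)=\{a,a'\}$.
\end{proof}

Equation~(\ref{eq:double}) also shows that the bound of the Gap Theorem
holds for simulations by arbitrary programs read under the well-founded
semantics, that is, with $\WF(Q\cup\tau(A))$ in place of
$\Cn(Q\cup\tau(A))$.

\section{Monotone Circuits}\label{sec:circuits}

We identify sets with their characteristic vectors. A \emph{monotone
circuit} is built from constants and binary AND and OR gates. From now on,
$f$ is a nonconstant monotone Boolean function on the subsets of
$\{1,\dots,m\}$, and $\mon(f)$ is the least size of a monotone circuit
for~$f$.

\begin{lemma}[Derivation Lemma]
Let $H$ be a program of size at most $S$, and let $U\supseteq\atoms(H)$
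have at most $S$ members. There are monotone circuits of size $O(S^2)$
that compute, for all $F,M\subseteq U$,
\begin{itemize}
\item $\Gamma_{H\cup F}(M)$ from $F$ and $U\setminus M$,
\item $U\setminus\Gamma_{H\cup F}(M)$ from $U\setminus F$ and $M$.
\end{itemize}
\end{lemma}

\begin{proof}
Start with $F$. In each round, add the heads of the rules whose positive
subgoals have been obtained and whose negated subgoals lie in
$U\setminus M$. A round takes $O(S)$ gates, and $|U|$ rounds suffice. For
the second circuit, exchange AND with OR, and $0$ with~$1$.
\end{proof}

Let $\Phi$ be a set of clauses over a set $Y$ of variables, with
distinguished members $y_1,\dots,y_m$. We identify an assignment with the
set $u\subseteq Y$ of its true variables, and put
$\inp(u)=\{i: y_i\in u\}$. Say that $\Phi$ \emph{describes} the family
$\{\inp(u):u\models\Phi\}$. Let $|\Phi|$ be the number of variables plus
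the number of literal occurrences.

We will use variables as atoms. For a literal $\ell$, let $\bar\ell$ be its
complement, and let $\sg{\ell}$ be the subgoal $y$ if $\ell=y$ and $\nf y$
if $\ell=\neg y$. For a clause $c=\ell_1\vee\dots\vee\ell_k$, let
$\fails(c)$ be the list of subgoals
$\sg{\bar\ell_1},\dots,\sg{\bar\ell_k}$.

Let $f_n$ be the function, with $m=n^2$, that tells whether a subgraph of
$K_{n,n}$ has a perfect matching.

\begin{proposition}[Cavalar et al.\ 2025, Theorem 1]\label{prop:match}
$\mon(f_n)\geq 2^{n^{1/3-o(1)}}$.
\end{proposition}

Both $f_n^{-1}(1)$ and $f_n^{-1}(0)$ have descriptions of size
$\Theta(n^2)$. Indeed, membership in the first is certified by a perfect
matching. By K\H{o}nig's theorem, membership in the second is certified by
a vertex cover with fewer than $n$ vertices. Either certificate can be
checked by a Boolean circuit of size $O(n^2)$, which we turn into clauses
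using one new variable for each gate.

\section{A Uniformly Cumulative Program}\label{sec:P1}

Let $\Phi_0$, over variables $Y$, describe $f^{-1}(0)$. In this section we
assume that $\Phi_0$ contains $y\vee\neg y$ for each $y\in Y$. Take a new
atom $[\ell]$ for each literal $\ell$, and let $L$ be the set of these
atoms. For an assignment $u$, put $[u]=\{[\ell]:u\models\ell\}$. With six
further atoms $s,e,b,v,o_1,o_2$, put
\[
 K=Y\cup L\cup\{s,e,b\}.
\]
Program $R$ has the following rules, for all literals $\ell$ and all
clauses $c=\ell_1\vee\dots\vee\ell_k$ of~$\Phi_0$.
\begin{align}
 & s\rif\fails(c) \qquad s\rif[\ell],\sg{\bar\ell} \qquad s\rif b
   \label{r:stop}\\
 & [\ell]\rif\sg{\ell},\nf s \qquad e\rif\nf s \label{r:copy}\\
 & [\ell]\rif s,e,\nf[\bar\ell] \label{r:guess}\\
 & b\rif e,[\bar\ell_1],\dots,[\bar\ell_k] \qquad e\rif b \label{r:bad}\\
 & v\rif\nf e \label{r:v}
\end{align}
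Informally, the facts from $Y$ propose a model of $\Phi_0$. Unless the
proposal is stopped by $s$, it is copied to~$L$. If it is stopped and $e$
holds, the program guesses an assignment instead, and $b$ marks a bad guess.

Program $P_1$ consists of $R$ and the rules
\begin{align}
 & o_1\rif\nf o_2,\nf b \qquad o_2\rif\nf o_1,\nf b \label{r:ok}\\
 & w\rif e,\nf o_1,\nf o_2 \qquad (w\in K). \label{r:sat}
\end{align}
These replace all bad guesses by a single answer set that contains $K$, in
the spirit of the saturation technique of Eiter and Gottlob (1995). The
size of $P_1$ is $\Theta(|\Phi_0|)$.

Let $F\subseteq K\cup\{v\}$. An assignment $u$ \emph{fits} $F$ if
$u\models\Phi_0$, $F\cap L\subseteq[u]$ and $b\notin F$. Call $F$
\emph{quiet} if $s\notin F$ and $F\cap Y$ fits~$F$. A set that is not quiet
is \emph{active} if it contains $e$ or $b$, and \emph{idle} otherwise.

\begin{lemma}\label{lem:P1}
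Let $F\subseteq K\cup\{v\}$ and $O\subseteq\{o_1,o_2\}$. Program
$P_1\cup F\cup O$ is consistent, and its consequences are the members of
$F\cup O$ together with the following atoms.
\[
\begin{array}{l|l|l}
 & O=\emptyset & O\neq\emptyset\\ \hline
 F\text{ quiet} & [F\cap Y]\cup\{e\} & [F\cap Y]\cup\{e\}\\
 F\text{ idle} & \{s,v\} & \{s,v\}\\
 F\text{ active, some $u$ fits $F$} &
   \{s,e\}\cup\bigcap\{[u]: u\text{ fits }F\} & \{s,e\}\\
 F\text{ active, no $u$ fits $F$} & K & \{s,e,b\}
\end{array}
\]
Moreover, $P_1$ is uniformly cumulative.
\end{lemma}

\begin{proof}
We first find the answer sets $M$ for $R\cup F$. No rule of $R$ has its
head in $Y$, so $M\cap Y=F\cap Y$.

If $F$ is quiet, then $F\cup[F\cap Y]\cup\{e,v\}$ is closed under
$(R\cup F)^M$, and so includes~$M$. Thus $s\notin M$,
rules~(\ref{r:copy}) apply, and rule~(\ref{r:v}) is deleted. The only
candidate is $F\cup[F\cap Y]\cup\{e\}$, and it is an answer set.

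If $F$ is not quiet, then $s$ belongs to $F$ or follows from $F$
by~(\ref{r:stop}), so rules~(\ref{r:copy}) are deleted. Each remaining rule
for $e$ or $b$ has $e$ or $b$ as a positive subgoal. Hence, if $F$ is idle,
the only answer set is $F\cup\{s,v\}$. If $F$ is active, both $s$ and $e$
are derived. The answer sets are then obtained from $F\cup\{s,e\}$ by
choosing one of $[y],[\neg y]$ for each $y$ for which $F$ contains neither,
and adding $b$ if (\ref{r:bad}) requires it. Because of the clauses
$y\vee\neg y$, those without $b$ are exactly the sets
$F\cup\{s,e\}\cup[u]$ such that $u$ fits~$F$.

Now consider $P_1\cup F\cup O$. If $O\neq\emptyset$, rules (\ref{r:ok})
and~(\ref{r:sat}) contribute nothing, so the answer sets are the sets
$M\cup O$ with $M$ as above.

Let $O=\emptyset$. The answer sets that meet $\{o_1,o_2\}$ are the sets
$M\cup\{o_1\}$ and $M\cup\{o_2\}$ with $M$ as above and $b\notin M$. Any
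other answer set contains $b$ by~(\ref{r:ok}), hence contains $e$, and
hence equals $F\cup K$. This set is an answer set just when $e$ is
derivable in its reduct, that is, just when $F$ contains $e$ or~$b$. In
every case an answer set exists, and taking intersections gives the table.

Finally, add to $F$ an atom from the applicable entry. In the first three
rows this changes neither the row, nor $F\cap Y$, nor (in the third row)
the family of fitting assignments. In the last row, no assignment fits any
superset of $F$, so the row is again unchanged. The consequences therefore
stay the same.
\end{proof}

\section{A Uniformly Categorical Program}\label{sec:P2}

Let $\Phi_0$ over $Y$ describe $f^{-1}(0)$, and let $\Phi_1$, over a
disjoint set $Z$ with distinguished members $z_1,\dots,z_m$, describe
$f^{-1}(1)$. Such pairs of formulas are familiar from monotone
interpolation (Kraj\'{\i}\v{c}ek 1997). Take new atoms
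$X=\{x_1,\dots,x_m\}$ and $p,q,s,t$. Write $X_I=\{x_i:i\in I\}$ and
\[
 V=X\cup Y\cup Z\cup\{p,q,s,t\}.
\]
Program $P_2$ has the following rules, where $1\leq i\leq m$.
\begin{align}
 & s\rif p \qquad s\rif z_i,\nf x_i \qquad
   s\rif\fails(c)\quad(c\in\Phi_1) \label{t:s}\\
 & t\rif\nf q \qquad t\rif x_i,\nf y_i \qquad
   t\rif\fails(c)\quad(c\in\Phi_0) \label{t:t}\\
 & x_i\rif\nf z_i,\nf s \qquad w\rif\nf s\quad(w\in Y\cup\{q,t\})
   \label{g:1}\\
 & x_i\rif y_i,\nf t \qquad w\rif\nf t\quad(w\in Z\cup\{p,s\})
   \label{g:2}\\
 & w\rif p,\nf q\quad(w\in V\setminus\{p,q\}) \label{g:3}
\end{align}
Its size is $\Theta(|\Phi_0|+|\Phi_1|)$. It is tight: put $p,q$ lowest,
then $Y\cup Z$, then $X$, then $s,t$.

A \emph{block} is an interval $[G,J]=\{A:G\subseteq A\subseteq J\}$ of one
of three types.
\[
\begin{array}{l|l|l}
 & \text{bottom }G & \text{top }J\\ \hline
 \text{type 1, for each }u\models\Phi_1 & u\cup X_{\inp(u)} &
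   u\cup X\cup Y\cup\{q,t\}\\
 \text{type 2, for each }u\models\Phi_0 & u\cup\{q\} &
   u\cup X_{\inp(u)}\cup Z\cup\{p,q,s\}\\
 \text{type 3} & \{p\} & V\setminus\{q\}
\end{array}
\]
Distinct blocks are disjoint. Two blocks of the same type differ on $Z$ or
on~$Y$. The block of type~3 differs from those of type~1 on $p$, and from
those of type~2 on~$q$. A set lying both in the type~1 block for $u$ and in
the type~2 block for $u'$ would give $\inp(u)\subseteq\inp(u')$, which is
impossible because $f$ is monotone.

Notice also the following \emph{cycle property}. Each top of type~1
includes each bottom of type~2. Each top of type~2 includes the bottom of
type~3. The top of type~3 includes each bottom of type~1.
Program~(\ref{eq:three}) has the same pattern, with bottoms
$\{a\},\{b\},\{c\}$ and tops $\{a,b\},\{b,c\},\{c,a\}$. It amounts to a
failure of the Loop rule of Kraus, Lehmann and Magidor (1990). The Boolean
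map underlying~(\ref{eq:three}) is known from the study of processes
without causal order (Baumeler and Wolf 2016).

\begin{lemma}\label{lem:P2}
Let $F\subseteq V$. If $F$ lies in a block $[G,J]$, the unique answer set
for $P_2\cup F$ is~$J$. Otherwise the unique answer set is $F\cup\{s,t\}$.
\end{lemma}

\begin{proof}
Write $T$ for $T_{P_2}$. By tightness, we must solve $M=F\cup T(M)$.
A set lies in a block of type~1 just when it omits $s$ and satisfies no
body in~(\ref{t:s}). It lies in a block of type~2 just when it omits $t$
and satisfies no body in~(\ref{t:t}). So a solution $M$ has type~1 just
when $s\notin M$, and type~2 just when $t\notin M$. It has type~3 just when
$p\in M$ and $q\notin M$.

Suppose a solution $M$ lies in $[G,J]$. Since blocks are disjoint, only one
of the lines (\ref{g:1})--(\ref{g:3}) has bodies true in $M$, namely the
line for that type. The heads it yields are exactly $J\setminus G$. Any
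head yielded by (\ref{t:s}) or (\ref{t:t}) is in $J\setminus G$ as well.
So $T(M)=J\setminus G$, and it follows that $M=J$ and $F\in[G,J]$.
Conversely, inspection gives $T(J)=J\setminus G$ for each block, so $J$ is
a solution whenever $F\in[G,J]$.

Suppose a solution $M$ lies in no block. Then $s,t\in M$ and no body in
(\ref{g:1})--(\ref{g:3}) is true in $M$, so $M=F\cup\{s,t\}$. The bodies
in (\ref{t:s}) and (\ref{t:t}) mention neither $s$ nor $t$, so they have
the same values in $F$ as in~$M$. Thus each of $s,t$ belongs to $F$ or
heads one of these rules with a body true in~$F$. Hence $F$ has neither
type~1 nor type~2. It agrees with $M$ on $p$ and $q$, so it does not have
type~3.

Conversely, if $F$ lies in no block, then $F\cup\{s,t\}$ satisfies no body
in (\ref{g:1})--(\ref{g:3}), and each of $s,t$ is in $F$ or is yielded by
(\ref{t:s}) or~(\ref{t:t}). So $F\cup\{s,t\}$ is a solution.
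\end{proof}

The block containing $F$, if any, is found by evaluating the bodies of
$P_2$ in~$F$. So the answer set can be computed in linear time.

\section{Layered Programs}\label{sec:layered}

We recall splitting (Lifschitz and Turner 1994) in the finite form that we
need. A \emph{splitting sequence} for $Q$ is a chain
$\emptyset=U_0\subseteq\dots\subseteq U_r=\atoms(Q)$ such that each rule
with head in $U_j$ has all its atoms in~$U_j$. Let $Q_j$ consist of the
rules with head in~$U_j$. For $j<r$ and $M\subseteq U_j$, obtain $H_{j,M}$
from $Q_{j+1}\setminus Q_j$ by evaluating in $M$ the subgoals over $U_j$,
deleting the rules with a false subgoal, and removing the true subgoals.

By the splitting theorem of that paper, for any $F$, the answer sets for
$Q_{j+1}\cup(F\cap U_{j+1})$ are exactly the sets $M\cup M'$ such that
\begin{itemize}
\item $M$ is an answer set for $Q_j\cup(F\cap U_j)$, and
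\item $M'$ is an answer set for
 $H_{j,M}\cup(F\cap(U_{j+1}\setminus U_j))$.
\end{itemize}

Call $Q$ \emph{layered} if it has a splitting sequence such that, for all
$j<r$, $M\subseteq U_j$ and $F\subseteq U_{j+1}\setminus U_j$, program
$H_{j,M}\cup F$ is consistent and $\Cn(H_{j,M}\cup F)=\WF(H_{j,M}\cup F)$.

Lifschitz and Turner (1994) showed that an order-consistent program has a
splitting sequence with signed components, so that every $H_{j,M}$ is
signed. By Proposition~\ref{prop:dung}, order-consistent programs are
layered.

Within a layer, we will run the well-founded computation with different
facts in its two alternating phases. For a program $H$, let $W_H(F,F')$ be
the least fixpoint of the monotone operator
\[
 M\longmapsto\Gamma_{H\cup F}(\Gamma_{H\cup F'}(M)).
\]
This set includes $F$. It grows with $F$ and shrinks as $F'$ grows. Also
$W_H(F,F)=\WF(H\cup F)$.

\begin{lemma}[Sandwich Lemma]
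If $F\subseteq F'\subseteq\WF(H\cup F)$, then
\[
 W_H(F,F')=\WF(H\cup F)=W_H(F',F).
\]
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_{H\cup F}$, $\Gamma'=\Gamma_{H\cup F'}$ and
$D=\WF(H\cup F)$. Observe that $\Gamma'(M)=\Gamma(M)$ whenever
$F'\subseteq\Gamma(M)$.

The set $\Gamma(D)$ is a fixpoint of $\Gamma^2$, so it includes~$D$. For
$M\subseteq D$ we therefore have $F'\subseteq\Gamma(D)\subseteq\Gamma(M)$.
Hence $\Gamma\Gamma'$ and $\Gamma^2$ have the same iterates starting from
$\emptyset$, which proves the first equation.

Since $F'\subseteq D=\Gamma(\Gamma(D))$, we have $\Gamma'(\Gamma(D))=D$.
Thus $W_H(F',F)\subseteq D$. The reverse inclusion holds because $W_H$
grows with its first argument.
\end{proof}

We will use this lemma to turn a three-valued computation into a monotone
one. Ikenmeyer et al.\ (2019) take an analogous step for hazard-free
circuits.

\section{Proof of Barrier Theorem}

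We prove a more general statement. For $f=f_n$, program $P_1$ has size
$N=\Theta(n^2)$, so Theorem~1 follows from it by Lemma~\ref{lem:P1} and
Proposition~\ref{prop:match}.

\begin{quote}
\emph{General form of Theorem 1.}
If $P_1$ has a simulation of size $S$ by a lemma-safe program, then
$\mon(f)=O(S^2)$.
\end{quote}

\begin{proof}
Let $Q,\tau$ be the simulation, and write $C(A)=\Cn(P_1\cup A)$. By
Lemma~\ref{lem:P1}, $C(K)=K$, so $v\notin C(K)$. Hence $Q\cup\tau(K)$ has
an answer set $M$ with $\tau(v)\not\subseteq M$. For $A\subseteq K$, define
\[
 g(A)=1\quad\text{if and only if}\quad
 M\text{ is an answer set for }Q\cup\tau(A).
\]
We need three properties of~$g$.

First, $g$ has a monotone circuit of size $O(S^2)$. Indeed,
$\Gamma_{Q\cup\tau(A)}(M)\subseteq\Gamma_{Q\cup\tau(K)}(M)=M$, so $g(A)=1$
just when $M\subseteq\Gamma_{Q\cup\tau(A)}(M)$. We compute $\tau(A)$ from
$A$ with at most $S$ OR gates, apply the Derivation Lemma with $M$ fixed,
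and take the conjunction of the outputs for the atoms of~$M$.

Second, $g(A)=g(C(A))$ whenever $C(A)\subseteq K$. This is because the
members of $\tau(C(A))$ are consequences of $Q\cup\tau(A)$, and
lemma-safety lets us add them one at a time without changing the answer
sets.

Third, $g(A)=0$ whenever $v\in C(A)$, since every answer set for
$Q\cup\tau(A)$ then includes~$\tau(v)$.

For $I\subseteq\{1,\dots,m\}$, let $A_I=\{e\}\cup\{[y_i]:i\in I\}$. It
remains to show that $g(A_I)=f(I)$.

Suppose $f(I)=1$. An assignment $u$ fitting $A_I$ would satisfy
$I\subseteq\inp(u)$ and $f(\inp(u))=0$, so there is none. By
Lemma~\ref{lem:P1}, $C(A_I)=K$. Hence $g(A_I)=g(K)=1$.

Suppose $f(I)=0$. Choose $u\models\Phi_0$ with $\inp(u)=I$. As a set of
facts, $u$ is quiet, so $A_I\subseteq u\cup[u]\cup\{e\}=C(u)\subseteq K$.
On the other hand, $u\cup\{s\}$ is idle, so $v\in C(u\cup\{s\})$. The three
properties give
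\[
 g(A_I)\leq g(C(u))=g(u)\leq g(u\cup\{s\})=0. \qedhere
\]
\end{proof}

This argument tolerates more liberal translations. Each $\tau(a)$ may be an
arbitrary program, counted in the size, and $a$ may be regarded as concluded
when all answer sets have some arbitrary property associated with~$a$. We
need only that adding $\tau(a)$ for a concluded atom $a$ never changes the
answer sets. In the proof, choose $M$ to lack the property associated with
$v$, and in the circuit let input $a$ enable the rules of~$\tau(a)^M$.

\section{Proof of Gap Theorem}

Again we prove a more general statement. For $f=f_n$, program $P_2$ has
size $N=\Theta(n^2)$, so Theorem~2 follows from it by Lemma~\ref{lem:P2}
and Proposition~\ref{prop:match}.

\begin{quote}
\emph{General form of Theorem 2.}
If $P_2$ has a simulation of size $S$ by a layered program, then
$\mon(f)=O(S^3)$.
\end{quote}

\begin{proof}
Let $Q,\tau$ be the simulation, and let $U_0,\dots,U_r$ witness that $Q$ is
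layered.

\emph{Choosing a layer.}
For $A\subseteq V$, let $\AS_j(A)$ be the family of answer sets for
$Q_j\cup(\tau(A)\cap U_j)$. All families $\AS_0(A)$ equal $\{\emptyset\}$.
But $\AS_r(\{p\})\neq\AS_r(V)$, since by Lemma~\ref{lem:P2} atom $q$ is not
a consequence of $P_2\cup\{p\}$. So there is $j<r$ such that
$\AS_j(G)=\AS_j(V)$ for the bottom $G$ of every block, while
$\AS_{j+1}(G^*)\neq\AS_{j+1}(V)$ for some bottom~$G^*$.

Put $\sigma(A)=\tau(A)\cap(U_{j+1}\setminus U_j)$. By splitting, there is
$M\in\AS_j(V)$ such that, for $H=H_{j,M}$, programs $H\cup\sigma(G^*)$ and
$H\cup\sigma(V)$ do not have the same answer sets. Write
\[
 D(A)=\Cn(H\cup\sigma(A))=\WF(H\cup\sigma(A)).
\]
Consequences and well-founded atoms coincide for $H$ under any facts from
its layer. So we may apply Proposition~\ref{prop:schlipf} one atom at a
time, and obtain the following.
\begin{quote}
$(*)$ If $A\subseteq B\subseteq V$ and $\sigma(B)\subseteq D(A)$, then
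$H\cup\sigma(A)$ and $H\cup\sigma(B)$ have the same answer sets, and
$D(A)=D(B)$.
\end{quote}

For every block $[G,J]$ we have
\begin{equation}\label{eq:top}
 \sigma(J)\subseteq D(G).
\end{equation}
To see this, let $M'$ be any answer set for $H\cup\sigma(G)$. Since
$M\in\AS_j(G)$, we have $M\cup M'\in\AS_{j+1}(G)$. The higher layers are
consistent, so $M\cup M'$ extends, by atoms outside $U_{j+1}$, to an answer
set for $Q\cup\tau(G)$. By Lemma~\ref{lem:P2}, that answer set includes
$\tau(J)$. Hence $\sigma(J)\subseteq M'$.

\emph{Using the cycle property.}
Call a block $[G,J]$ \emph{full} if $\sigma(V)\subseteq D(G)$. By $(*)$ and
the choice of $M$, the block with bottom $G^*$ is not full. We claim that
no block is.

Suppose $[G',J']$ is full, and $[G,J]$ is a block with $G'\subseteq J$.
Then $D(J)=D(G')$ by $(*)$, and $D(J)=D(G)$ by $(*)$ and~(\ref{eq:top}). So
$[G,J]$ is full too. By the cycle property, fullness therefore passes from
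any block of type~2 to all blocks of type~1, from any block of type~1 to
the block of type~3, and from that block to all blocks of type~2. Each type
occurs, since $f$ is not constant. Thus one full block would make all
blocks full, and the claim follows.

\emph{Extracting the circuit.}
For $I\subseteq\{1,\dots,m\}$, put
\[
 B_I=X_I\cup Z\cup\{p,s\},\qquad E=X\cup Y\cup\{q,t\},\qquad
 W_I=W_H(\sigma(B_I),\sigma(E)).
\]
We show that $f(I)=1$ if and only if $\sigma(V)\subseteq W_I$.

Suppose $f(I)=1$. Take the type~1 block $[G,J]$ for some $u\models\Phi_1$
with $\inp(u)=I$. Then $G\subseteq B_I$ and $E\subseteq J$.
By~(\ref{eq:top}) and the Sandwich Lemma,
\[
 W_I\supseteq W_H(\sigma(G),\sigma(J))=D(G)\supseteq\sigma(J)
 \supseteq\sigma(E).
\]
Also $W_I\supseteq\sigma(B_I)$. Since $B_I\cup E=V$, we get
$\sigma(V)\subseteq W_I$.

Suppose $f(I)=0$. Take the type~2 block $[G,J]$ for some $u\models\Phi_0$
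with $\inp(u)=I$. This time $B_I\subseteq J$ and $G\subseteq E$.
By~(\ref{eq:top}) and the Sandwich Lemma,
\[
 W_I\subseteq W_H(\sigma(J),\sigma(G))=D(G).
\]
The block is not full, so $\sigma(V)\not\subseteq W_I$.

Finally, $W_I$ is reached from $\emptyset$ in at most $S$ steps of the form
\[
 W\longmapsto\Gamma_{H\cup\sigma(B_I)}(\Gamma_{H\cup\sigma(E)}(W)).
\]
The set $\sigma(E)$ does not depend on $I$. So the second circuit of the
Derivation Lemma computes the complement of $\Gamma_{H\cup\sigma(E)}(W)$
monotonically from~$W$. From this complement and $\sigma(B_I)$, the first
circuit computes the next value of~$W$. The set $\sigma(B_I)$ is obtained
from $I$ by constants and at most $S$ OR gates, and the test
$\sigma(V)\subseteq W_I$ is a conjunction. Altogether we have a monotone
circuit of size $O(S^3)$ for~$f$.
\end{proof}

The exponent $1/6$ comes only from Proposition~\ref{prop:match} and the
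size of the descriptions of~$f_n$. Any better monotone lower bound for a
function with short descriptions improves both theorems through their
general forms. We leave open whether either cost can reach $2^{\Omega(N)}$,
which would match Proposition~\ref{prop:upper}.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Afrati, F., Cosmadakis, S. and Yannakakis, M. (1995). On Datalog vs.\
polynomial time. \emph{Journal of Computer and System Sciences} 51.

Baumeler, \"A. and Wolf, S. (2016). The space of logically consistent
classical processes without causal order. \emph{New Journal of Physics} 18.

Cavalar, B., G\"o\"os, M., Riazanov, A., Sofronova, A. and Sokolov, D.
(2025). Monotone circuit complexity of matching. arXiv:2507.16105.

Dix, J. (1991). Classifying semantics of logic programs. In \emph{Proc.\
First International Workshop on Logic Programming and Non-Monotonic
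Reasoning}.

Dung, P.~M. (1992). On the relations between stable and well-founded
semantics of logic programs. \emph{Theoretical Computer Science} 105.

Eiter, T. and Gottlob, G. (1995). On the computational cost of disjunctive
logic programming: propositional case. \emph{Annals of Mathematics and
Artificial Intelligence} 15.

Fages, F. (1994). Consistency of Clark's completion and existence of stable
models. \emph{Journal of Methods of Logic in Computer Science} 1.

Gelfond, M. and Lifschitz, V. (1988). The stable model semantics for logic
programming. In \emph{Proc.\ Fifth International Conference and Symposium
on Logic Programming}.

Gottlob, G. (1995). Translating default logic into standard autoepistemic
logic. \emph{Journal of the ACM} 42.

Ikenmeyer, C., Komarath, B., Lenzen, C., Lysikov, V., Mokhov, A. and
Sreenivasaiah, K. (2019). On the complexity of hazard-free circuits.
\emph{Journal of the ACM} 66.

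Janhunen, T. (2000). Comparing the expressive powers of some syntactically
restricted classes of logic programs. In \emph{Proc.\ Computational Logic
2000}.

Kemp, D., Srivastava, D. and Stuckey, P. (1995). Bottom-up evaluation and
query optimization of well-founded models. \emph{Theoretical Computer
Science} 146.

Kikot, S., Kontchakov, R., Podolskii, V. and Zakharyaschev, M. (2012).
Exponential lower bounds and separation for query rewriting.
arXiv:1202.4193.

Kraj\'{\i}\v{c}ek, J. (1997). Interpolation theorems, lower bounds for
proof systems, and independence results for bounded arithmetic.
\emph{Journal of Symbolic Logic} 62.

Kraus, S., Lehmann, D. and Magidor, M. (1990). Nonmonotonic reasoning,
preferential models and cumulative logics. \emph{Artificial Intelligence}
44.

Lifschitz, V. and Razborov, A. (2006). Why are there so many loop formulas?
\emph{ACM Transactions on Computational Logic} 7.

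Lifschitz, V. and Turner, H. (1994). Splitting a logic program. In
\emph{Proc.\ Eleventh International Conference on Logic Programming}.

Shen, Y. and Zhao, X. (2014). Canonical logic programs are succinctly
incomparable with propositional formulas. arXiv:1412.0320.

Turner, H. (2001). Order-consistent programs are cautiously monotonic.
\emph{Theory and Practice of Logic Programming} 1(4), 487--495.
arXiv:cs/0011042.

\endgroup
\end{document}
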